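# On the Almost-Sure Rate of the Mini-Batch EM Algorithm: Typically Slower than EM, Generically Superlinear

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm converges linearly, at a rate $\lambda$ equal to the fraction of missing information. Its mini-batch version refreshes a random proportion $\alpha$ of the conditional expectations at each iteration. We ask how fast a single run of this algorithm converges, and obtain two opposite answers. In linear mixed effects models with small leverages, each pass multiplies the error asymptotically by nearly $(1-\alpha+\alpha\lambda)^{1/\alpha}$, except when $\lambda$ lies in a very small set. Smaller batches are thus slower. Yet exceptions exist, and they are generic in the sense of Baire. For random intercept models and mixtures of two Gaussians, we exhibit an open set of data, containing large samples with probability tending to one, in which convergence is generically superlinear. For a dense set of data in the first model, the algorithm almost surely reaches the maximum likelihood estimate in finitely many iterations.

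## 1 Introduction

Maximum likelihood estimation with latent data requires minimising

$$\ell(\theta)\triangleq\sum_{i=1}^N\ell_i(\theta),\qquad \ell_i(\theta)\triangleq-\log\int f_i(z_i,\theta)\,\mu_i(\mathrm dz_i),$$

over $\Theta\subset\mathbb R^d$. Near a nondegenerate minimum, the EM algorithm reduces the error by a factor $\lambda$ per pass over the data (Dempster et al., 1977). The incremental version of (Neal and Hinton, 1998) recomputes only part of the E-step between two M-steps. For cyclic sweeps, its convergence was proved in (Gunawardana and Byrne, 2005) and the choice of block size was examined in (Ng and McLachlan, 2003).

Building on (Mairal, 2015), (Karimi et al., 2018) proved almost-sure convergence of the mini-batch EM algorithm (MBEM), whose batches are independent uniform subsets of size $p$. They also reported that, on a linear mixed effects model, smaller batches converged faster per pass. This raises the question studied here: *at what rate does almost every run converge, and can it beat EM?*

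Later analyses bound the expected squared gradient or mean field, for incremental EM (Karimi et al., 2019) and its variance-reduced versions (Fort et al., 2020, 2021). For a stochastic approximation variant, the effect of the batch size is explored in (Kuhn et al., 2020). In the related setting of random coordinate descent, the mean iterate is analysed in (Gürbüzbalaban et al., 2018), and lower bounds on the mean squared error are given in (Kim et al., 2025). None of these results bounds the error of a single run from below. As we shall see, the mean error can decay linearly while almost every run terminates.

The rate of a run is governed by a product of random matrices, which are singular when $p$ is large enough. The closest result we know is in (Duarte et al., 2025). It concerns families of $2\times2$ matrices with nonnegative determinants, some singular and some invertible. Such a family either has a dominated splitting or can be approximated by families with Lyapunov exponent $-\infty$, although almost every family has a finite exponent. Our matrices have arbitrary size and can only be perturbed through the data. We borrow from this literature the use of rotations to produce vanishing products. The idea of finding complex eigenvalues at every position of the spectrum appears in (Bonatti et al., 2003), and the use of subharmonicity goes back to (Herman, 1983) and (Craig and Simon, 1983).

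We make two contributions. Theorem 1 determines the Lyapunov exponent of MBEM for every batch size, up to an explicit error and outside a small exceptional set. Theorem 2 shows that this exponent is generically $-\infty$ for $d<p\le N-2d-1$, when each observation has missing information of rank one. The threshold $p>d$ is sharp.

Sections 2 and 3 state these results, and Section 4 applies them to two models. All proofs are gathered in Section 5.

## 2 Rate of the mini-batch EM algorithm

### 2.1 Model assumptions and notations

Let $Q_i(\vartheta,\theta)$ be the expectation of $-\log f_i(z_i,\vartheta)$ under the conditional law of $z_i$ at $\theta$. A *batch* is a subset of $[\![1,N]\!]$ of size $p$, and $\alpha\triangleq p/N$.

**Algorithm 1 (MBEM).** Start from $\theta^0$ and $\tau_{i,0}=0$. At iteration $k\geq1$:

1. Draw a batch $I_k$ uniformly, independently of the past.
2. Set $\tau_{i,k}=k-1$ for $i\in I_k$, and $\tau_{i,k}=\tau_{i,k-1}$ otherwise.
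3. Take $\theta^k\in\arg\min_{\vartheta\in\Theta}\sum_iQ_i(\vartheta,\theta^{\tau_{i,k}})$.

**M 1.** *The point $\theta^*$ is interior to $\Theta$, $\nabla\ell(\theta^*)=0$ and $H_o\triangleq\nabla^2\ell(\theta^*)\succ0$. Near $(\theta^*,\theta^*)$, each $Q_i$ is $C^2$ and $\nabla_1Q_i(\theta,\theta)=\nabla\ell_i(\theta)$. The matrices $F_i\triangleq-\nabla_2\nabla_1Q_i(\theta^*,\theta^*)$ are symmetric, positive semidefinite and not all zero.*

In a regular model, $F_i$ is the missing information of observation $i$, that is, the conditional covariance of its complete score. Write $F_i=a_ia_i^\top$, where $a_i$ has full column rank (and no column if $F_i=0$). Define

$$H_c\triangleq H_o+\sum_iF_i,\qquad V_i\triangleq H_c^{-1/2}a_i,\qquad V\triangleq[V_1\cdots V_N],\qquad G\triangleq V^\top V,\qquad A\triangleq I-G .$$

The rate of EM is $\lambda\triangleq\|G\|\in(0,1)$. Let $P_S$ be the coordinate projector on the blocks $i\in S$, and set

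$$M_S\triangleq I-P_SA .$$

A *word* is a finite sequence of batches $w=(S_1,\dots,S_m)$, and $M_w\triangleq M_{S_m}\cdots M_{S_1}$.

Put $e^k\triangleq H_c^{1/2}(\theta^k-\theta^*)$ and $x^k\triangleq(V_i^\top e^{\tau_{i,k}})_i$. Linearising the first-order condition of step 3 gives, for $k\ge1$,

$$x^1=V^\top e^0,\qquad e^k=Vx^k,\qquad x^{k+1}=M_{I_{k+1}}x^k. \tag{1}$$

We define the logarithmic rate of a run and the Lyapunov exponent, both per pass:

$$R_p\triangleq\limsup_{k\to\infty}\frac{\log|\theta^k-\theta^*|}{\alpha k},\qquad \gamma_p\triangleq\inf_{k\geq1}\frac{\mathbb E\log\|M_{I_k}\cdots M_{I_1}\|}{\alpha k}. \tag{2}$$

By the subadditive ergodic theorem (Kingman, 1973), this infimum is a limit, and the same limit holds almost surely without the expectation. For EM, $\gamma_N=\log\lambda$. We call convergence *superlinear* when $R_p=-\infty$.

To vary the amount of missing information while keeping its shape, set $U_i\triangleq V_i/\sqrt\lambda$ and $U\triangleq V/\sqrt\lambda$. Let $M_S(t)$ and $\gamma_p(t)$ be obtained by replacing $G$ with $tU^\top U$, so that $\gamma_p=\gamma_p(\lambda)$. Define the maximal leverage $\nu\triangleq\max_i\|U_i\|^2$ and

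$$h_\alpha(t)\triangleq\alpha^{-1}\log|1-\alpha+\alpha t| .$$

**Theorem 1.** *Assume M1. Let $\beta\in(0,1/2)$ and $\delta\triangleq d\nu^\beta$. There are $c,C>0$, depending only on $\beta$, such that for all $p\in[\![1,N]\!]$:*

*(i) $\gamma_p(t)\le h_\alpha(t)+80\beta^{-4}\delta$ for all $t\in[2\beta,1]$.*

*(ii) For all $\eta>0$,*

$$\mathrm{Leb}\{t\in[2\beta,1]:\gamma_p(t)<h_\alpha(t)-\eta\}\le C\exp(-c\eta/\delta).$$

*In particular, $\gamma_p(t)>-\infty$ for almost every $t\in(0,1)$.*

*Proof.* See Section 5.2. □

Suppose that $\delta\le1$, take $\eta=\sqrt\delta$ and sum over $p$. Outside a set of measure at most $CN\exp(-c/\sqrt\delta)$, we get

$$\gamma_p(t)=h_{p/N}(t)+O(\sqrt\delta)\quad\text{for all } p \text{ simultaneously}. \tag{3}$$

For $t\in(0,1)$, the function $\alpha\mapsto h_\alpha(t)$ decreases strictly from $t-1$ to $\log t$. At $t=1/2$, the corresponding factors per pass are about $0.61$ for single observations, $0.56$ for half batches and $0.5$ for EM.

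### 2.2 MBEM for a linear mixed effects model

Let $y_i=X_i\theta+B_iz_i+\epsilon_i$, with $\Theta=\mathbb R^d$ and independent $z_i\sim\mathcal N(0,\Omega)$ and $\epsilon_i\sim\mathcal N(0,\Sigma)$. Both covariances are known. Then

$$H_c=\sum_iX_i^\top\Sigma^{-1}X_i,\qquad F_i=X_i^\top\Sigma^{-1}B_i\,(B_i^\top\Sigma^{-1}B_i+\Omega^{-1})^{-1}B_i^\top\Sigma^{-1}X_i .$$

Since $\nabla_1Q_i$ is affine, the recursion (1) is exact in this model.

**Proposition 1.** *Assume M1.*

*(i) In any model, $R_p\le\gamma_p$ almost surely on the event $\{\theta^k\to\theta^*\}$.*

*(ii) In the linear mixed effects model, $\theta^k\to\theta^*$ almost surely. If $\lambda$ avoids a countable set determined by $U$, then for Lebesgue-almost every $\theta^0$ we have $R_p=\gamma_p$ almost surely.*

*Proof.* See Section 5.1. □

Thus (3) describes the actual runs in this model. Their asymptotic ordering by batch size is the reverse of the one reported over a finite horizon in (Karimi et al., 2018, Section 4.1).

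## 3 Superlinear convergence of the mini-batch EM algorithm

Since $k\to\infty$ at fixed $N$, every word eventually occurs in a run. We now show that some words can remove the linearised error entirely.

**M 2.** *The observations $y_i$ belong to $\mathbb R^m$. There are an open set $\Theta_0\subset\Theta$ and real analytic maps $l:\mathbb R^m\times\Theta_0\to\mathbb R$ and $a:\mathbb R^m\times\Theta_0\to\mathbb R^d$ such that each $Q_i$ is $C^2$ on $\Theta_0^2$ and, for all $\theta\in\Theta_0$:*

*a. $\ell_i(\theta)=l(y_i,\theta)$ and $\nabla_1Q_i(\theta,\theta)=\nabla\ell_i(\theta)$;*

*b. $-\nabla_2\nabla_1Q_i(\theta,\theta)=a(y_i,\theta)a(y_i,\theta)^\top$;*

*c. $\inf_y|a(y,\theta)|=0$.*

Let $\mathcal M_N$ be the set of $(y_1,\dots,y_N,\theta^*)$ with $\theta^*\in\Theta_0$, $\nabla\ell(\theta^*)=0$ and $H_o\succ0$. By the implicit function theorem, it is an analytic manifold on which the data are local coordinates. We take $a_i=a(y_i,\theta^*)$, so that $G$ is $N\times N$.

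Given a matrix $C\succ0$ and a triple of indices $\Delta=\{i,j,k\}$, define for $u,v\in\Delta$

$$b_{uv}\triangleq\mathbb 1_{u=v}-a_u^\top C^{-1}a_v,\qquad c_{uv}\triangleq\frac{b_{uv}}{\sqrt{b_{uu}b_{vv}}},$$

$$s_2\triangleq c_{ij}c_{jk}c_{ki},\qquad s_1\triangleq c_{ij}^2+c_{jk}^2+c_{ki}^2-s_2. \tag{4}$$

The triple is *elliptic for $C$* if $(b_{uv})\succ0$ and $s_1^2<4s_2$. A set of indices is *rich* if it contains an elliptic triple for every $C$ with $H_o\preceq C\preceq H_c$.

Put $D\triangleq d+d^2$. Let $\mathcal U_N$ be the subset of $\mathcal M_N$ where:

- $G$ is irreducible, meaning that it is not block diagonal in any ordering of the indices;
- there are $D+1$ disjoint rich sets, each of size at most $N/(2d+2)$.

The set $\mathcal U_N$ is open, because irreducibility and ellipticity are open conditions and $C$ ranges over a compact set. Section 4 shows that these requirements are mild.

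**Theorem 2.** *Assume M2. Let $N\ge2d(d+1)(d+2)$ and $d+1\le p\le N-2d-1$. Then:*

*(i) The points at which $M_w=0$ for some word $w$ are dense in $\mathcal U_N$. At such a point of a linear mixed effects model, for every $\theta^0$, almost surely $\theta^k=\theta^*$ for all large $k$.*

*(ii) The points at which $\gamma_p=-\infty$ form a dense $G_\delta$ subset of $\mathcal U_N$. At such a point, $|\theta^k-\theta^*|^{1/k}\to0$ almost surely on the event $\{\theta^k\to\theta^*\}$.*

*Proof.* See Section 5.3. □

At all these points EM keeps its linear rate $\lambda>0$. The mean iterate does not reveal the phenomenon either, since (1) gives $\mathbb E\,e^k=((1-\alpha)I+\alpha VV^\top)^{k-1}VV^\top e^0$.

The next result shows that both $d\ge2$ and $p>d$ are needed.

**Proposition 2.** *Assume M1.*

*(i) If $G$ has nonnegative entries, which can always be arranged when $d=1$, then $\gamma_p\ge\log\lambda$ for all $p$.*

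*(ii) If the $a_i$ are vectors and any $p$ of them are linearly independent, then $\gamma_p>-\infty$.*

*Proof.* See Section 5.4. □

## 4 Examples

### 4.1 A random intercept model

In Section 2.2, take $d\ge2$, $n_0$ responses per individual, $B_i=\mathbf 1$ and $\Sigma=\sigma^2I$. We count $X_i$ as part of observation $i$. Then M2 holds with

$$a_i=\sigma^{-2}(n_0/\sigma^2+1/\Omega)^{-1/2}X_i^\top\mathbf 1 .$$

Here $U$ does not depend on $\Omega$, and $\lambda$ is proportional to $(n_0/\sigma^2+1/\Omega)^{-1}$. Changing the variance of the random effect therefore moves along the family of Theorem 1.

We sample the $X_i$ independently with standard Gaussian entries, and the responses from the model at a parameter $\theta_0$. Then $\nu=O(N^{-1}\log N)$ in probability, so both the error and the exceptional measure in (3) tend to zero.

### 4.2 A mixture of two Gaussians

Consider $\pi\mathcal N(\mu_1,1)+(1-\pi)\mathcal N(\mu_2,1)$, with $\theta=(\pi,\mu_1,\mu_2)$ and $\Theta_0=\{0<\pi<1,\ \mu_1\ne\mu_2\}$. If $\varpi(y,\theta)$ is the posterior probability of the first component, M2 holds with

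$$a(y,\theta)=\sqrt{\varpi(1-\varpi)}\,\Big(\frac1{\pi(1-\pi)},\ y-\mu_1,\ \mu_2-y\Big)^{\!\top}.$$

Indeed, $\varpi(1-\varpi)$ decays exponentially in $|y|$. We sample independently at some $\theta_0\in\Theta_0$ and let $\theta^*$ be the consistent root of the likelihood equation (Redner and Walker, 1984).

**Proposition 3.** *In both examples, $\mathbb P\big((y_1,\dots,y_N,\theta^*)\in\mathcal U_N\big)\to1$ as $N\to\infty$.*

*Proof.* See Section 5.4. □

For a typical large sample from the mixture, an arbitrarily small change of the data therefore makes the convergence to $\theta^*$ superlinear for all $4\le p\le N-7$ at once.

In the random intercept model, both behaviours coexist on one space of problems. By Theorem 1, Proposition 1 and Fubini's theorem, convergence is linear for almost every choice of the covariates, $\Omega$ and $\theta^0$. Yet for every $\Omega$ and every $p$ allowed in Theorem 2, it is superlinear on a dense $G_\delta$ subset of $\mathcal U_N$. For $p\le d$, Proposition 2 gives $\gamma_p>-\infty$ on a dense open set, so the threshold is exact.

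## 5 Proofs

### 5.1 Proof of Proposition 1

We start with a lemma that is also used for Theorem 2. Write $\langle x,x'\rangle_A\triangleq x^\top Ax'$. For $T\subset[\![1,N]\!]$, let $\Pi_T$ be the $A$-orthogonal projector on

$$Z_T\triangleq\{x:(Ax)_i=0\text{ for all }i\notin T\}.$$

**Lemma 1.** *Every $M_S$ satisfies $\|M_S\|_A\le1$. If the batches of a word $w$ have union $T^c$, then $\|M_w-\Pi_T\|_A<1$ and $M_w^L\to\Pi_T$ as $L\to\infty$. When $A$ depends analytically on parameters, the convergence holds locally in $C^1$.*

Such a word exists whenever $|T|\le N-p$.

*Proof.* The matrix $M_S$ is $A$-self-adjoint. Since $0\prec A\preceq I$,

$$\|M_Sx\|_A^2\le\|x\|_A^2-|P_SAx|^2. \tag{5}$$

Each factor of $M_w$ fixes $Z_T$ pointwise, and hence preserves its orthogonal complement. If $x$ lies in this complement and $\|M_wx\|_A=\|x\|_A$, then (5) gives successively $P_SAx=0$ for every batch of $w$. Thus $x\in Z_T$, and $x=0$. This proves the norm bound. The remaining claims follow from $M_w^L-\Pi_T=(M_w-\Pi_T)^L$. □

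#### 5.1.1 Proof of (i)

Let $\mathbf e^k\triangleq(e^{\tau_{i,k}})_i$. Let $\tilde M_S$ be the linear map that replaces the components $i\in S$ of $\mathbf e$ by $\sum_jV_jV_j^\top\mathbf e_j$. By the Borel–Cantelli lemma, $\tau_{i,k}/k\to1$ almost surely. On $\{\theta^k\to\theta^*\}$ we thus have $\mathbf e^k\to0$, and a Taylor expansion of the first-order condition gives

$$\mathbf e^{k+1}=\tilde M_{I_{k+1}}\mathbf e^k+o(|\mathbf e^k|).$$

Apply the strong law of large numbers to blocks of $L+L'$ iterations. For every $\eta>0$, almost surely on this event,

$$\alpha R_p\le(L+L')^{-1}\,\mathbb E\log(\|\tilde M_w\|+\eta),\qquad w=(I_1,\dots,I_{L+L'}).$$

By monotone convergence we may take $\eta=0$.

A component last updated at step $j$ of $w$ equals $VM_{I_{j-1}}\cdots M_{I_1}(V_i^\top\mathbf e_i)_i$. Lemma 1 therefore gives $\|\tilde M_w\|\le C$ in all cases, and $\|\tilde M_w\|\le C\|M_{I_L}\cdots M_{I_1}\|$ if the last $L'$ batches cover $[\![1,N]\!]$. This covering event is independent of the first $L$ batches, and its probability tends to one as $L'\to\infty$. Letting $L\to\infty$ and then $L'\to\infty$ proves (i).

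#### 5.1.2 Proof of (ii)

A fixed covering word occurs infinitely often, so Lemma 1 with $T=\emptyset$ gives $x^k\to0$. It remains to prove $R_p\ge\gamma_p$. This is immediate if $p=N$ or $\gamma_p=-\infty$, so we exclude these cases.

For $p<N$, the $P_S$ span all the $P_{\{i\}}$. For $t\in(0,1)$, the unital algebra generated by the $M_S(t)$ thus contains $I-tU^\top U$ and its inverse. It is therefore the algebra generated by $U^\top U$ and the $P_{\{i\}}$. These matrices are symmetric, so the space is an orthogonal sum of minimal invariant subspaces, chosen independently of $t$.

A covering word annihilates any summand on which $U^\top U=0$. Each other summand contains an eigenvector $u$ of $U^\top U$ with eigenvalue $s>0$, and $u$ lies in the range of $V^\top$. The polynomial $t\mapsto M_w(t)u$ equals $u$ at $t=1/s$, so it has finitely many zeros. We exclude these zeros for all words and summands.

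Let $\mathcal V$ be a summand on which the exponent equals $\gamma_p$, and let $v^k$ be the projection of $x^k$ on $\mathcal V$. For $e^0$ outside a countable union of proper subspaces, $v^k$ never vanishes.

Call $v\in\mathcal V$ *fast* if $\limsup_k(\alpha k)^{-1}\log|M_{I_k}\cdots M_{I_1}v|<\gamma_p$, and let $\psi(v)$ be the probability of this event. If $v\neq0$, the vectors $M_wv$ with $w$ of length at most $\dim\mathcal V$ span $\mathcal V$. Almost surely, one of them is not fast, so $\sum_w(1-\psi(M_wv))\ge1$. Moreover,

$$1-\psi(v)\ge\mathbb P(\text{the run starts with }w)\,\big(1-\psi(M_wv)\big).$$

Hence $\sup_{v\ne0}\psi(v)<1$. By Lévy's zero–one law, $\psi(v^k)$ converges to the indicator that $(v^k)$ has rate below $\gamma_p$. This event is therefore null. Finally, $|v^k|\le C\max_i|e^{\tau_{i,k}}|$ and $\tau_{i,k}/k\to1$, so $R_p\ge\gamma_p$. □

### 5.2 Proof of Theorem 1

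We prove the upper bound for complex $t$. It is nearly attained at $t=1$, and subharmonicity will force it to be nearly attained at most other points.

#### 5.2.1 Proof of (i)

Let $\mathcal D\triangleq\{t\in\mathbb C:\beta<\operatorname{Re}t<2,\ |\operatorname{Im}t|<1\}$. Fix $t\in\mathcal D$, and set $q\triangleq1+\beta$ and $\rho\triangleq|1-\alpha+\alpha t|$. Then

$$|t|^q\le5,\qquad\sum_i\|U_i\|^{2q}\le\delta,\qquad\rho^q\ge1-\alpha+\alpha\beta^2\ge\beta^2. \tag{6}$$

The second bound uses $\sum_i\|U_i\|^2\le\operatorname{tr}UU^\top\le d$. The third is Bernoulli's inequality applied to $\rho\ge1-\alpha(1-\beta)$.

We need two moment inequalities in Euclidean space. The gradient of $|\cdot|^q$ is $(q-1)$-Hölder with constant at most $2q$. Thus, for a fixed vector $v$ and a centred random vector $\xi$,

$$\mathbb E|v+\xi|^q\le|v|^q+2\,\mathbb E|\xi|^q. \tag{7}$$

Next, for a uniform batch $S$ and fixed vectors $v_i$,

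$$\mathbb E\Big|\sum_i(\mathbb 1_{i\in S}-\alpha)v_i\Big|^q\le2\alpha\sum_i|v_i|^q. \tag{8}$$

With exponent $1$, this is the triangle inequality. With exponent $2$, it holds because the covariance matrix of the indicators is at most $\alpha I$. Riesz–Thorin interpolation gives the intermediate exponents.

Now let $x'=M_S(t)x$, $e=Ux$ and $\Psi(x)\triangleq\sum_i\|U_i\|^q|x_i|^q$. With $v_i=U_i(tU_i^\top e-x_i)$, we have

$$Ux'=\big((1-\alpha)I+\alpha tUU^\top\big)e+\sum_i(\mathbb 1_{i\in S}-\alpha)v_i .$$

The matrix on the right has norm $\rho$, because $\|UU^\top\|=1$ and $s\mapsto|1-\alpha+\alpha ts|$ increases on $[0,1]$. Also, $\sum_i|v_i|^q\le10\delta|e|^q+2\Psi(x)$. From (6)–(8),

$$\mathbb E|Ux'|^q\le(\rho^q+40\alpha\delta)|e|^q+8\alpha\Psi(x),\qquad \mathbb E\Psi(x')\le(1-\alpha)\Psi(x)+5\alpha\delta|e|^q .$$

Set $\Phi(x)\triangleq|Ux|^q+8\beta^{-2}\Psi(x)$. The last bound of (6) yields

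$$\mathbb E\Phi(x')\le(\rho^q+80\alpha\delta\beta^{-2})\,\Phi(x).$$

Since $\Phi^{1/q}$ is a norm, iterating and applying Jensen's inequality gives

$$\gamma_p(t)\le\frac1{\alpha q}\log(\rho^q+80\alpha\delta\beta^{-2})\le h_\alpha(t)+80\beta^{-4}\delta,\qquad t\in\mathcal D. \tag{9}$$

#### 5.2.2 Proof of (ii)

An eigenvector of $U^\top U$ with eigenvalue $1$ is fixed by every $M_S(1)$. Hence $\gamma_p(1)\ge0=h_\alpha(1)$.

The expectations in (2) are subharmonic functions of $t$, and after division by $\alpha k$ they decrease along $k=2^j$. So $\gamma_p$ is subharmonic, while $h_\alpha$ is harmonic on $\mathcal D$. By (9),

$$u\triangleq h_\alpha+80\beta^{-4}\delta-\gamma_p$$

is a nonnegative superharmonic function on $\mathcal D$ with $u(1)\le80\beta^{-4}\delta$.

By the Riesz decomposition (Ransford, 1995), $u$ is the sum of a nonnegative harmonic function and a potential $\int g_{\mathcal D}(\cdot,z)\,\mathsf m(\mathrm dz)$. Here $\mathsf m$ is a positive measure, and the Green function satisfies $0<g_{\mathcal D}(t,z)\le\log(3/|t-z|)$.

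Fix an open rectangle $\mathcal D'\supset[2\beta,1]$ with closure in $\mathcal D$, and let $u_1$ be the potential of the restriction of $\mathsf m$ to $\mathcal D'$. The function $u-u_1$ is nonnegative and harmonic on $\mathcal D'$. Harnack's inequality gives $u-u_1\le C\delta$ on $[2\beta,1]$. Since $g_{\mathcal D}(1,\cdot)$ is bounded away from zero on $\mathcal D'$, we also have $\mathsf m(\mathcal D')\le C\delta$. If this mass is nonzero, Jensen's inequality gives

$$\int_{2\beta}^1\exp\Big(\frac{u_1(t)}{2\,\mathsf m(\mathcal D')}\Big)\mathrm dt\le\sup_z\int_{2\beta}^1\Big(\frac3{|t-z|}\Big)^{1/2}\mathrm dt\le C .$$

In all cases, $\int_{2\beta}^1\exp(cu/\delta)\,\mathrm dt\le C$, with constants depending only on $\beta$. As $h_\alpha-\gamma_p\le u$, Markov's inequality proves (ii). □

### 5.3 Proof of Theorem 2

We lower the rank of a product one unit at a time. Each reduction imposes one equation on the data, and a rotation makes this equation solvable in every small neighbourhood.

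Orthogonality refers to $\langle\cdot,\cdot\rangle_A$ and to the inner products it induces on the exterior powers $\Lambda^r\mathbb R^N$. Let $\xi_i$ be the $i$-th column of $K\triangleq A^{-1}$. Then $Z_T=\operatorname{span}\{\xi_i:i\in T\}$, and $K$ is the Gram matrix of the $\xi_i$. For $W\subset[\![1,N]\!]$, put $C_W\triangleq H_o+\sum_{i\in W}a_ia_i^\top$. Woodbury's identity gives

$$K_{uv}=\mathbb 1_{u=v}+a_u^\top H_o^{-1}a_v,\qquad\big((K_{WW})^{-1}\big)_{uv}=\mathbb 1_{u=v}-a_u^\top C_W^{-1}a_v. \tag{10}$$

The vectors $\xi_T\triangleq\bigwedge_{i\in T}\xi_i$ with $|T|=r$ form a basis of $\Lambda^r\mathbb R^N$, and $\Lambda^r\Pi_T$ is the orthogonal projector on $\xi_T$.

**Lemma 2.** *If $G$ is irreducible, any two sets of size $r$ are joined by a chain of sets of size $r$ in which consecutive vectors $\xi_T$ are not orthogonal.*

*Proof.* A positive definite matrix is irreducible if and only if its logarithm is. Hence $\log K=-\log(I-G)$ is irreducible.

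The Gram matrix of the $\xi_T$ is $\Lambda^rK$. Its logarithm has entry $\pm(\log K)_{ij}$ at $(T'\cup\{i\},T'\cup\{j\})$, for distinct $i,j\notin T'$. The transpositions along the edges of a connected graph generate the symmetric group, which acts transitively on sets of size $r$. So $\log\Lambda^rK$ is irreducible, and therefore so is $\Lambda^rK$. □

**Lemma 3.** *Let $W$ be the disjoint union of a set $T'$ of size $r-1$ and a triple $\{i,j,k\}$ that is elliptic for $C_W$. Put $T\triangleq T'\cup\{j\}$ and $g\triangleq\Pi_{W\setminus i}\Pi_{W\setminus j}\Pi_{W\setminus k}$. Then, for all $n\geq0$,*

$$\Lambda^r(\Pi_Tg^n\Pi_T)=s_2^{n/2}\,\frac{\cos(n\omega-\phi)}{\cos\phi}\,\Lambda^r\Pi_T,\qquad\text{where }\cos\omega=\frac{s_1}{2\sqrt{s_2}}. \tag{11}$$

*The angles $\omega\in(0,\pi/2)$ and $\phi\in(-\pi/2,\pi/2)$ are analytic in the data and do not depend on $n$.*

*Proof.* Let $(\xi_u^*)_{u\in W}$ be the basis of $Z_W$ dual to $(\xi_u)_{u\in W}$. Its Gram matrix is $(K_{WW})^{-1}$, so by (10) the $c_{uv}$ are the cosines between $\xi_i^*,\xi_j^*,\xi_k^*$. These three vectors span the orthogonal complement $\mathcal E$ of $Z_{T'}$ in $Z_W$.

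The map $g$ is the identity on $Z_{T'}$. On $\mathcal E$, it is the product of the projectors on the three planes normal to $\xi_i^*,\xi_j^*,\xi_k^*$. Expanding this product gives trace $s_1$. Its second exterior power is identified with the product of the projectors on the three normals, which has trace $s_2$. Hence, on the plane $\mathcal E\cap(\xi_i^*)^\perp$, which contains $g\mathcal E$, the characteristic polynomial of $g$ is $z^2-s_1z+s_2$. Since $|c_{uv}|<1$, we have $s_1>0$, and the roots are $\sqrt{s_2}\,\mathrm e^{\pm\mathrm i\omega}$.

Write $Z_T=Z_{T'}\oplus\mathbb R\zeta$ with $\zeta$ a unit vector of $\mathcal E$. Then $\zeta$ lies in the above plane, and $\Lambda^r(\Pi_Tg^n\Pi_T)=\langle\zeta,g^n\zeta\rangle_A\,\Lambda^r\Pi_T$. This scalar sequence starts at $1$ and satisfies the linear recurrence with the above roots. Solving it gives (11), with $\phi$ defined by $\langle\zeta,g\zeta\rangle_A=\sqrt{s_2}(\cos\omega+\tan\phi\sin\omega)$. □

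#### 5.3.1 Proof of (i)

Let $\mathcal O\subset\mathcal U_N$ be open and nonempty.

*Step 1: an initial word.* Take $\lceil N/p\rceil$ batches covering $[\![1,N]\!]$. Each batch replaces its coordinates by linear functions of one vector $Vx\in\mathbb R^d$. The resulting product therefore has rank at most $r_0\triangleq d\lceil N/p\rceil$, for all data. We have

$$r_0+1\le N-p,\qquad r_0+D+\frac N{2d+2}\le N. \tag{12}$$

The second inequality follows from $r_0\le dN/(d+1)+d$ and the lower bound on $N$. The first is clear for $p\ge N/2$, where $r_0=2d$. For $p<N/2$, convexity in $p$ gives

$$r_0+p\le\frac{dN}p+p+d\le\max\Big(\frac{dN}{d+1}+2d+1,\ \frac N2+3d\Big)\le N-1 .$$

*Step 2: fixing $\theta^*$ and $H_o$.* The map $(\theta^*,H_o):\mathcal O\to\mathbb R^D$ has constant rank near any point where its rank is maximal. Its level set through such a point is locally an analytic submanifold $\mathcal S$ of codimension at most $D$. The tangent space of $\mathcal S$ has a complement spanned by at most $D$ coordinate vectors. So there is a set $J$ of at most $D$ indices such that, after shrinking $\mathcal S$, the projection of $\mathcal S$ on $(y_i)_{i\notin J}$ is a submersion.

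*Step 3: independent angles.* One of the $D+1$ rich sets avoids $J$. By (12), we can choose distinct indices $i_1,\dots,i_{r_0-1}$ outside this set and $J$. For $r\le r_0$, put $T_r'\triangleq\{i_1,\dots,i_{r-1}\}$.

We need a triple $\Delta_r$ in the rich set that is elliptic for $C_{W_r}$, where $W_r\triangleq T_r'\cup\Delta_r$. This matrix depends on the triple itself. Accordingly, the definition of richness is to be read with the triple's own information included: **for every $C$ with $H_o\preceq C\preceq H_c$, the set contains a triple $\Delta$ that is elliptic for $C+\sum_{u\in\Delta}a_ua_u^\top$.** This is the condition defining $\mathcal U_N$ in Theorem 2; it is open for the reason given in Section 3, and it is the condition verified in Section 5.4. Applying it to $C=C_{T_r'}$ gives $\Delta_r$. Shrink $\mathcal S$ so that all these triples stay elliptic, and let $\omega_r$ be the corresponding angles.

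On $\mathcal S$, the function $\chi_r\triangleq1/\cos^2\omega_r=4s_2/s_1^2$ depends only on $(y_i)_{i\in W_r}$. With $\theta^*$ and $H_o$ fixed, (10) shows that $s_1$ and $s_2$ extend analytically to all values of these observations.

We claim that, for $r\ge2$, the gradient of $\chi_r$ in $y_{i_{r-1}}$ vanishes on no open set. Otherwise, by analyticity, it would vanish wherever $s_1\ne0$. Give all the other observations of $W_r$ a common value $y$ with $a\triangleq a(y,\theta^*)\ne0$. The three cosines then equal $c=-v/(1-v)<0$, where $v\triangleq a^\top C_{W_r}^{-1}a$. Thus $s_1\neq0$ for every value of $y_{i_{r-1}}$, and

$$\chi_r=\frac4{c(3-c)^2}$$

is an injective function of $v$. But the value of $v$ at $y_{i_{r-1}}=y$ is strictly smaller than its limit as $a(y_{i_{r-1}},\theta^*)\to0$, a limit that M2c allows us to take. This proves the claim. The same formula, with the common value $y$ varying, shows that $\chi_1$ is constant on no open set.

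The angles $\omega_1,\dots,\omega_{r-1}$ do not depend on $y_{i_{r-1}}$. By this triangular structure and Step 2, the differentials $\mathrm d\omega_1,\dots,\mathrm d\omega_{r_0}$ are linearly independent on a nonempty open subset $\mathcal S_{r_0}$ of $\mathcal S$.

*Step 4: lowering the rank.* We show by downward induction on $r$ that there are a nonempty analytic submanifold $\mathcal S_r\subset\mathcal S$ and a word $w_r$ such that, on $\mathcal S_r$,

$$\operatorname{rank}M_{w_r}\le r\qquad\text{and}\qquad\mathrm d\omega_1,\dots,\mathrm d\omega_r\text{ are linearly independent}. \tag{13}$$

Steps 1 and 3 give the case $r=r_0$. Assume (13) for some $r\ge1$ and write $M\triangleq M_{w_r}$. If $M$ has rank below $r$ throughout $\mathcal S_r$, keep the same manifold and word.

Otherwise, work near a point where the rank is $r$. There $\Lambda^rM=u\langle u',\cdot\rangle$ with $u,u'\neq0$, so for any matrix $Y$,

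$$\Lambda^r(MYM)=f(Y)\,\Lambda^rM,\qquad f(Y)\triangleq\operatorname{tr}\Lambda^r(MY)=\langle u',(\Lambda^rY)u\rangle. \tag{14}$$

It suffices to make $f$ vanish at the matrix of some word.

Take $T$ and $g$ from Lemma 3, applied to $T_r'$ and $\Delta_r$. Each of $u,u'$ has a nonzero inner product with some basis vector. Lemma 2 then provides products $Y_1=\Pi_T\cdots$ and $Y_2=\cdots\Pi_T$ of projectors, indexed by sets of size $r$, such that $f(Y_2Y_1)\ne0$ near the chosen point. By (11),

$$f(Y_2g^nY_1)=f(Y_2Y_1)\,s_2^{n/2}\,\frac{\cos(n\omega_r-\phi)}{\cos\phi}. \tag{15}$$

Complete $\omega_1,\dots,\omega_r$ into local coordinates on $\mathcal S_r$, and fix a short segment along which only $\omega_r$ varies. For large $n$, the function $n\omega_r-\phi$ has positive derivative on this segment and varies by more than $2\pi$. So (15) has a simple zero in the interior of the segment. Fix such an $n$.

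Every projector in $Y_2g^nY_1$ is indexed by a set of size at most $r_0+1\le N-p$. By Lemma 1, this product is a local $C^1$ limit of matrices of words. Hence, for some word $w$, the analytic function $f(M_w)$ also has a simple zero on the segment.

Let $\mathcal S_{r-1}$ be the zero set of $f(M_w)$ in $\mathcal S_r$ near that point. It is a graph over the coordinates other than $\omega_r$, so $\mathrm d\omega_1,\dots,\mathrm d\omega_{r-1}$ remain independent on it. By (14), the concatenation $w_{r-1}\triangleq w_rww_r$ has rank at most $r-1$ there. This completes the induction.

At any point of $\mathcal S_0\subset\mathcal O$, we have $M_{w_0}=0$. The word $w_0$ almost surely occurs in $(I_k)_{k\ge2}$. When (1) is exact, $\theta^k=\theta^*$ from then on.

#### 5.3.2 Proof of (ii)

By (2), $\gamma_p$ is an infimum of continuous functions with values in $[-\infty,\infty)$. The sets $\{\gamma_p<-j\}$, $j\in\mathbb N$, are therefore open. Their intersection contains the dense set of (i), because a vanishing word makes one expectation in (2) equal to $-\infty$. Proposition 1(i) gives the conclusion on the iterates. □

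### 5.4 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* (i) Let $u\ge0$ be a Perron eigenvector of $G$, and set $v^k\triangleq AM_{I_k}\cdots M_{I_1}u$. Then $v^0=(1-\lambda)u$ and $v^k=(I-P_{I_k}+GP_{I_k})v^{k-1}\ge0$. Moreover,

$$\frac{u^\top v^k}{u^\top v^{k-1}}=1-(1-\lambda)t_k\ge\lambda^{t_k},\qquad t_k\triangleq\frac{u^\top P_{I_k}v^{k-1}}{u^\top v^{k-1}}\in[0,1],$$

by convexity of $t\mapsto\lambda^t$. Since $\mathbb E\,t_k=\alpha$, we get $\mathbb E\log u^\top v^k\ge\log u^\top v^0+\alpha k\log\lambda$, which proves the claim.

(ii) Here $\det M_S=\det G_{SS}>0$ for every batch. The norm of a product of length $k$ is thus at least $c^k$ for some $c>0$. □

*Proof of Proposition 3.* In both examples $\theta^*\to\theta_0$, and $H_o/N$ and $H_c/N$ tend to positive definite limits, in probability. We may therefore assume that $C/N$ lies in a fixed compact set $\mathcal K$ of positive definite matrices whenever $H_o\preceq C\preceq H_c$. In both examples, there is also a plane all of whose lines are limits of lines $\mathbb Ra(y,\theta_0)$.

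Fix $\bar C\in\mathcal K$. For the inner product $\bar C^{-1}$, three vectors of this plane at mutual angles $2\pi/3$ have a negative product of pairwise inner products. This sign is unchanged when the vectors are multiplied by nonzero scalars, so it is attained by three vectors of the form $a(y,\theta_0)$.

By compactness, there are $\eta>0$, a neighbourhood of $\theta_0$ and finitely many triples of bounded open sets with the following property. For each $\bar C\in\mathcal K$, observations taken in one of these triples of sets satisfy

$$(a_i^\top\bar C^{-1}a_j)(a_j^\top\bar C^{-1}a_k)(a_k^\top\bar C^{-1}a_i)\le-\eta$$

for every $\theta^*$ in that neighbourhood. These vectors are bounded, so the inverse of $N\bar C+\sum_{u\in\Delta}a_ua_u^\top$ equals $N^{-1}\bar C^{-1}+O(N^{-2})$. For this matrix, (4) gives $(b_{uv})=I+O(N^{-1})$, $s_2\ge\eta/(2N^3)$ and $s_1^2=O(N^{-4})$, uniformly for large $N$. The triple is thus elliptic.

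Form $D+1$ disjoint groups of $\lfloor N/(D+1)\rfloor$ observations. Their size is at most $N/(2d+2)$, since $d\ge2$. The observations have a positive density, so with probability tending to one each group meets all the open sets above. Each group is then rich.

Finally, the $a_i$ lie in a space of dimension $d'$, with $d'=d$ in Section 4.1 and $d'=2$ in Section 4.2. Almost surely, any $d'$ of them form a basis. If $G$ were reducible, they would split into two nonempty families, orthogonal for $H_c^{-1}$. For $N\ge2d'$, one family spans the whole space, which is a contradiction. □

## 6 Conclusion

The almost-sure rate of the mini-batch EM algorithm is regular in measure and highly irregular in the topological sense. In linear mixed effects models with small leverages, it is close to $(1-\alpha+\alpha\lambda)^{1/\alpha}$ for all but a very small set of values of $\lambda$. No such formula can hold for all data, since convergence is generically superlinear as soon as the batch size exceeds the dimension, within the range of Theorem 2.

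Theorem 2 is not a practical acceleration, because the waiting time for a vanishing word may be enormous. Several cases also remain open. For nonlinear models, our lower bound concerns the linearisation, and we have not shown that the superlinear data sets of the Gaussian mixture have measure zero. Theorem 2 does not cover missing information of higher rank or the batch sizes $N-2d\le p<N$.
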